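# Noncompliance without exclusion restrictions or rank similarity: staggered baseline surveys under reversible latent dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study identifies the effects of a randomized assignment on takers and nontakers when neither the exclusion restriction nor rank similarity holds. I assume that untreated ranks are a fixed function of a hidden, stationary, reversible Markov state of any dimension, and that take-up depends on this state at one known date. Each unit has one baseline interview on a randomly allocated date. A set $\mathcal S$ of interview lags identifies the effects at horizon $t$ throughout this model if and only if $t\in\mathcal S$ or $\sum_{s\in\mathcal S}s/(1+s^2)=\infty$. With $n$ independent units per arm, bounded outcomes, and lags of at most $L<t$, the minimax error over such designs and all estimators has exact order $n^{-\alpha}(1+\alpha\log n)^{\alpha-1/2}$, where $\alpha=\pi^{-1}\arcsin(L/t)$. An explicit design attains this rate, and observing every unit throughout the survey window does not improve the exponent. Under overlap and a rank-preserving direct effect, the same rate is minimax for the treatment's own effect on the treated, with or without a control arm.

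## 1 Introduction

A randomized offer can affect people who decline it, and it is then an invalid instrument for take-up. Sawada (2019) showed that a baseline survey can replace the exclusion restriction. Under *rank similarity*, takers have the same distribution of ranks in a baseline proxy as in the control outcome. The effects of the offer on takers and on nontakers are then identified.

Rank similarity is natural when people select on permanent traits. However, people often enroll because of a recent shock, and shocks fade. Takers then look unusual at the baseline and more ordinary at the endline, and rank imputation attributes their recovery to the program. I ask what a baseline survey can reveal in this case.

For this purpose, I use a variable that the experimenter controls: the date of each baseline interview. I let ranks be a fixed function of a hidden, stationary, reversible Markov state, and I let take-up depend arbitrarily on the state at the decision date. The state's dimension, its transition law, and its map into ranks are unknown.

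This study makes three contributions. First, I determine which sets of interview dates identify the effects. For every other set, I give the largest possible ambiguity up to constant factors (Theorem 3.2).

Existing changes-in-changes (CiC) strategies keep the takers' relative ranks stable between two dates (Athey and Imbens, 2006; Sawada, 2019; Huber, Schelker, and Strittmatter, 2022; Sun and Tchetgen Tchetgen, 2025). Ghanem, Sant'Anna, and Wüthrich (2022) and Marx, Tamer, and Tang (2024) showed how selection on shocks undermines the analogous parallel trends condition. One remedy postulates a link between the biases before and after treatment (Ban and Kédagni, 2022; Rambachan and Roth, 2023). Another uses several measurements per unit under completeness conditions (Hu and Schennach, 2008; Miao, Geng, and Tchetgen Tchetgen, 2018; see Ishimaru, 2026, for hidden Markov outcomes). I derive the link from the dynamics, and I need one interview per unit and no completeness condition.

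The closest idea is symmetric differencing, which compares dates equally far before and after selection (Heckman and Robb, 1985; Ashenfelter and Card, 1985; Chabé-Ferret, 2015). I claim no novelty for that symmetry. It requires a baseline five years before the offer in order to study a five-year follow-up. My results concern the usual case in which no such baseline exists.

Second, I find the exact statistical cost of looking further ahead than the survey looks back (Theorem 4.2). The minimax error is $n^{-\alpha}$ times a logarithmic factor that I determine, with $\alpha=\pi^{-1}\arcsin(L/t)$. For example, the exponent is $1/6$ when $t=2L$. The bounds hold uniformly over long horizons. They imply that a window of length $L$ supports uniformly consistent estimation up to horizons $o(L\log n)$ and no further, however often the units are interviewed.

The exponent has a deterministic antecedent. Brown and Grabovsky (2024) proved that a relative $L^2$ error $\varepsilon$ in a completely monotone function on $[0,L]$ can grow to $\varepsilon^{2\alpha+o(1)}$ at $t$, and no more. Here I show that it governs a causal experiment with estimated ranks and even complete baseline panels. I also obtain the logarithmic factor, uniformity in $t$, and a finite rate-optimal design. The other tools are classical. The identification condition is that of the full Müntz theorem (Borwein and Erdélyi, 1996), the weights come from sinc interpolation (Stenger, 1993), and the lower bounds use the two-point method (Donoho and Liu, 1991). A similar logarithmic horizon occurs in species prediction (Orlitsky, Suresh, and Wu, 2016).

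Third, I separate the treatment's own effect from the direct effect of the offer, assuming overlap and a direct effect that preserves ranks. The same rate is again minimax (Theorem 4.4). This result needs no control arm, so it also covers the nonexperimental CiC setting.

Section 2 defines the parameters, Section 3 treats identification, and Section 4 gives the design and the rates. Section 5 applies the results to waitlist designs, Section 6 treats two-sided noncompliance, and Section 7 concludes.

## 2 Parameters of interest

Let $T\in\{0,1\}$ be the assignment and $D(1)\in\{0,1\}$ the take-up under assignment. Until Section 6, noncompliance is one-sided, so $D=TD(1)$. The observed outcome is $Y=TY(1)+(1-T)Y(0)$, where $Y(1)=D(1)Y(1,1)+(1-D(1))Y(1,0)$. I do not assume $Y(1,0)=Y(0)$.

All potential outcomes lie in $[0,1]$. Distribution functions of unbounded outcomes are covered by taking $1\{Y>y\}$ as the outcome.

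Following Sawada (2019), the intention-to-treat effects on takers and on nontakers are
$$\mathrm{ITTTA}=E[Y(1)-Y(0)\mid D(1)=1],\qquad \mathrm{ITTNA}=E[Y(1)-Y(0)\mid D(1)=0].$$
The treatment's own effect on the treated is $\mathrm{ATT}=E[Y(1,1)-Y(1,0)\mid D(1)=1]$.

Put $p=P(D(1)=1)$ and $\theta=E[D(1)Y(0)]$. Under random assignment,
$$\mathrm{ITTTA}=\frac{E[DY\mid T=1]-\theta}{p},\qquad 
\mathrm{ITTNA}=\frac{E[(1-D)Y\mid T=1]-E[Y\mid T=0]+\theta}{1-p}.\tag{1}$$
Thus $\theta$ is the only counterfactual quantity in these two parameters.

Take-up is decided at date $0$, and $Y$ is measured at date $t>0$. Let $Y_b(s)$ be the baseline proxy that a unit would report at date $-s$. I call $s>0$ the *lag* and $t$ the *horizon*. This notation presumes that interviews do not change behavior.

**Example 2.1.** Let productivity $Z_r$ be a centered Gaussian process with covariance $e^{-|r-r'|}$. Set $Y_b(s)=Z_{-s}$, $D(1)=1\{Z_0<0\}$, and $Y(1)=Y(0)=1\{Z_t>0\}$, so that every effect is zero. The ITTTA computed under rank similarity is
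$$\pi^{-1}\left(\arcsin e^{-s}-\arcsin e^{-t}\right).$$
It approaches $1/2$ for a recent baseline and a distant endline.

## 3 Identification

### 3.1 Identification assumptions

Each unit is interviewed at one lag $S$, drawn from a finite or countable set $\mathcal S\subset(0,\infty)$.

**Assumption 3.1.** The pair $(T,S)$ has full support on $\{0,1\}\times\mathcal S$ and is independent of all potential and latent variables.

**Assumption 3.2.** There is a stationary Markov process $X=(X_r)_{r\in\mathbb R}$ on a standard Borel space such that $(X_r)_r$ and $(X_{-r})_r$ have the same law.

**Assumption 3.3.** For a measurable $\phi$, the rank $U_r=\phi(X_r)$ is uniform on $[0,1]$, and
$$Y_b(s)=Q_{b,s}(U_{-s}),\qquad Y(0)=Q_0(U_t),$$
where each $Q_{b,s}$ is strictly increasing and $Q_0$ is nondecreasing.

**Assumption 3.4.** $P(D(1)=1\mid X)=g(X_0)$ for a measurable $g$.

**Remark 1.** The process $X$ describes the unit in the absence of the intervention. It may contain a permanent type of any dimension, including covariates. Given the type, it may contain any number of independent stationary components, such as Ornstein–Uhlenbeck processes, scalar diffusions, birth–death chains, and noise that is independent across dates. Their speeds may depend on the type. Sawada's slippage model with independent slippages is the case of a type plus noise.

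The functions $Q_{b,s}$ may vary arbitrarily with $s$, so trends and seasonal changes that preserve ranks are allowed. The outcome $Y(0)$ may be discrete, and $Y(1)$ is unrestricted.

The substantive restrictions are stationarity, reversibility, a common $\phi$, and a single decision date. Reversibility excludes, for instance, advance news that is unrelated to the unit's past. Appendix C shows that it cannot simply be dropped.

Fix $c\in(0,1/4]$. Let $\mathcal P$ be the class of structures that satisfy Assumptions 3.2–3.4 with $c\le p\le1-c$. Throughout, $\tau$ denotes either the ITTTA or the ITTNA.

### 3.2 Identification result

The starting point is the standard spectral representation of a reversible process (see Hansen and Scheinkman, 1995). Write $\|\nu\|$ for the total variation norm of a signed measure.

**Lemma 3.1.** *Under Assumptions 3.2 and 3.4, for every measurable $F$ with values in $[0,1]$ there is a signed measure $\nu$ on $[0,\infty)$ with $\|\nu\|\le1$ such that*
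$$E[D(1)F(X_{-s})]=E[D(1)F(X_s)]=\int e^{-\lambda s}\,\nu(d\lambda)\quad\text{for all }s>0.$$
*The same holds with $1-D(1)$ in place of $D(1)$.*

*Proof.* See Appendix B.

For $f:[0,1]\to[0,1]$, define $h_f(s)=E[D(1)f(U_{-s})]$. The assigned arm reveals $h_f$ on $\mathcal S$, because $U_{-s}$ is the population rank of $Y_b(s)$. The control arm reveals $Q_0$ almost everywhere. Lemma 3.1 gives $\theta=h_{Q_0}(t)$.

Rank similarity treats $h_f$ as constant. I instead extrapolate it. For finitely many weights $a_j$ on lags $s_j\in\mathcal S$, put
$$B(a)=\sup_{\lambda\ge0}\Big|e^{-\lambda t}-\sum_j a_je^{-\lambda s_j}\Big|,\qquad \mathcal E(\mathcal S,t)=\inf_aB(a).$$
Lemma 3.1 implies
$$\Big|h_f(t)-\sum_ja_jh_f(s_j)\Big|\le B(a).\tag{2}$$

Let $\Delta(\mathcal S,t)$ be the supremum of $|\tau(P)-\tau(P')|$ over pairs in $\mathcal P$ that generate the same law of $(S,Y_b(S),T,D,Y)$.

**Theorem 3.2.** *Suppose that Assumptions 3.1–3.4 hold.*

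*(a) We have $\mathcal E(\mathcal S,t)/4\le\Delta(\mathcal S,t)\le2\mathcal E(\mathcal S,t)/c$. The lower bound remains valid if every unit is interviewed at every lag in $\mathcal S$.*

*(b) The effect $\tau$ is point identified throughout $\mathcal P$ if and only if*
$$t\in\mathcal S\qquad\text{or}\qquad\sum_{s\in\mathcal S}\frac{s}{1+s^2}=\infty.\tag{3}$$

*(c) Under (3), the functions $H_d(v)=P(U_t\le v,\,D(1)=d)$ are identified, and*
$$P(Y(0)\le y\mid D(1)=d)=\frac{H_d\big(P(Y\le y\mid T=0)\big)}{H_d(1)},\qquad d\in\{0,1\}.$$

*Proof.* See Appendix B.

An arbitrarily short survey window can therefore identify the effects at every horizon. The lags $L/j$, $j\ge1$, do so. The lags $L2^{-j}$ do not, and neither does any finite panel that misses $t$.

### 3.3 ATT identification without homogeneity

Sawada (2019) recovers the ATT by assuming equal mean direct effects for takers and nontakers. The following alternative allows those effects to differ.

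**Assumption 3.5.** $Y(1,0)=Q_{10}(U_t)$ for a nondecreasing $Q_{10}$, and $g\le1-c$.

For example, the offer may change local prices without reordering the untreated units. The outcome $Y(1,1)$ remains unrestricted.

**Corollary 3.3.** *Under Assumptions 3.1–3.5 and (3), the assigned arm alone identifies*
$$F_{Y(1,0)}(y)=H_0^{-1}\big(P(Y\le y,D=0\mid T=1)\big),\qquad \mathrm{ATT}=\frac{E[Y\mid T=1]-E[Y(1,0)]}{p}.\tag{4}$$

*Proof.* For $v<v'$, Assumptions 3.4 and 3.5 give $H_0(v')-H_0(v)\ge c(v'-v)$. The events $\{Y(1,0)\le y\}$ and $\{U_t\le F_{Y(1,0)}(y)\}$ agree almost surely, which proves the first formula. The second follows from $Y(1)-Y(1,0)=D(1)\{Y(1,1)-Y(1,0)\}$. ∎

## 4 Estimation

Consider $n$ assigned units and $n$ control units, drawn independently from a structure in $\mathcal P$. A *one-interview design* fixes a lag in $(0,L]$ for each unit in advance. Since the units are identically distributed, this is equivalent to allocating those lags by lot.

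### 4.1 Survey design and estimator

Form groups of $m$ assigned units, and interview $N_j\ge1$ groups at lag $s_j$. Let $R_i\in\{1,\dots,m\}$ be the rank of unit $i$'s proxy within its group. Define
$$\hat h(f)=\sum_j\frac{a_j}{N_j}\sum_{i\text{ in a group at }s_j}D_i\int_{(R_i-1)/m}^{R_i/m}f(u)\,du.\tag{5}$$

**Proposition 4.1.** *Under Assumptions 3.2–3.4, every monotone $f:[0,1]\to[0,1]$ satisfies*
$$\big(E[\{\hat h(f)-h_f(t)\}^2]\big)^{1/2}\le B(a)+\Big(\sum_j\frac{a_j^2}{mN_j}\Big)^{1/2}+\frac3{\sqrt m}.$$
*The same holds with take-up replaced by its complement in both $\hat h$ and $h_f$.*

*Proof.* See Appendix B.

The last term is the cost of estimating ranks. It is not multiplied by the weights, because equal group sizes make the ranking error the same smoothing of $f$ at every date.

For $t>L$, define
$$\alpha=\frac1\pi\arcsin\frac Lt,\qquad \ell_n=1+\alpha\log n,\qquad \rho_n=n^{-\alpha}\ell_n^{\alpha-1/2}.$$
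Put $\beta=\arccos(L/t)$, $\kappa=\pi^{-1}\log(n/\ell_n)$, and $J=\lceil\kappa\log n/(4\pi)\rceil$. For $j=0,\dots,J$, I propose
$$s_j=\frac{L}{\cosh(\pi j/\kappa)},\qquad 
a_j=(-1)^j\,(2-1\{j=0\})\,\frac{\sinh\kappa\beta}{\kappa}\,\frac{s_j^2\tan\beta}{t^2-s_j^2}.\tag{6}$$
This design uses $k=J+1\le2+\{\log n/(2\pi)\}^2$ dates, hence at most four when $n=10{,}000$.

Set $m=\lfloor n/(2k)\rfloor$ and $N_j=\lceil k|a_j|/\|a\|_1\rceil$. There are at most $2k$ groups, and any remaining units are omitted from (5).

Finally, let $\hat Q_0$ be the empirical quantile function of the control outcomes. I estimate $\tau$ by substituting sample means and $\hat\theta=\hat h(\hat Q_0)$ into (1), with the take-up rate truncated to $[c,1-c]$.

### 4.2 Minimax rates

Let $R_n^{\rm one}$ be the infimum of $\sup_{P\in\mathcal P}E_P|\hat\tau-\tau|$ over all one-interview designs and all estimators. Let $R_n^{\rm all}$ be the corresponding risk when every unit reports $Y_b(s)$ for all $s\in(0,L]$.

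**Theorem 4.2.** *Fix $\eta>0$. There are positive constants $C_1,C_2$, depending only on $c$ and $\eta$, such that for all $n\ge2$ and $t\ge(1+\eta)L$,*
$$C_1\rho_n\le R_n^{\rm one}\le C_2\rho_n,\qquad C_1n^{-\alpha}\ell_n^{-1/2}\le R_n^{\rm all}\le C_2\rho_n.$$
*The procedure of Section 4.1 attains the upper bound once $n$ exceeds an absolute constant.*

*Proof.* See Appendix B.

The one-interview rate is exact, including its logarithm. Unlimited interviews gain at most a factor of order $\ell_n^{\alpha}$, and I do not determine whether that gain is attainable. Both lower bounds persist if the quantile functions are known and the control units are observed at all dates.

For $t\le L$, Proposition 4.1 with the single lag $t$ gives the usual rate $n^{-1/2}$. Every fixed horizon beyond $L$ loses that rate.

**Corollary 4.3.** *Let $t_n\ge(1+\eta)L$. Each of $R_n^{\rm one}$ and $R_n^{\rm all}$ at horizon $t_n$ tends to zero if and only if $t_n/(L\log n)\to0$.*

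*Proof.* With $x=\alpha\log n$, both risks lie between $C_1e^{-x}(1+x)^{-1/2}$ and $C_2e^{-x}$. Moreover, $L/(\pi t_n)\le\alpha\le L/(2t_n)$. ∎

Under Assumption 3.5, the nontakers' endline outcomes also carry information about $U_t$. The next result shows that this information does not improve the rate for the ATT.

**Theorem 4.4.** *Restrict $\mathcal P$ by Assumption 3.5, and let $n\ge2$ and $t\ge(1+\eta)L$. The minimax absolute error for the ATT over one-interview designs lies between two positive multiples of $\rho_n$, with constants depending only on $c$ and $\eta$. This holds with or without the control arm.*

*Proof.* See Appendix B.

## 5 Application to waitlist designs

Some outcomes have no proxy that satisfies Assumption 3.3. A waitlist can then replace the baseline survey, in the spirit of Follmann's (2006) closeout design.

Suppose that each control unit receives an unanticipated offer at date $t+s$, where the delay $s\in(0,L]$ is fixed by design. Let $D'$ be its take-up. The data are $(D,Y)$ for assigned units and $(s,D',Y)$ for control units.

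**Corollary 5.1.** *In the definition of $\mathcal P$, replace Assumption 3.3 by the conditions $Y(0)=F(X_t)$ and $P(D'=1\mid X)=g(X_{t+s})$, where $F$ is any measurable function into $[0,1]$. For $n\ge2$ and $t\ge(1+\eta)L$, the minimax absolute error for $\tau$ over delays and estimators has exact order $\rho_n$.*

*Proof.* See Appendix B.

This design requires the same take-up rule at both offers. It does not require the same people to take up.

## 6 Two-sided noncompliance

Now let the treatment become available in both arms at date $0$. Write $D(z)$ for take-up under $T=z$, and let $Y(z)=Y(z,D(z))$.

**Corollary 6.1.** *Suppose that Assumptions 3.1–3.3 and (3) hold, with $Y(0,0)$ in place of $Y(0)$. Suppose also that $P(D(z)=1\mid X)=g_z(X_0)$ for $z\in\{0,1\}$, that $g_0<1$, that $D(1)\ge D(0)$, and that $0<p<1$. Then the ITTTA and ITTNA are identified.*

*Proof.* By (2), arm $z$ identifies $G_z(v)=P(U_t\le v,D(z)=0)$. The function $G_0$ is strictly increasing because $g_0<1$. As in Corollary 3.3,
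$$P(Y(0,0)\le y,\,D(1)=0)=G_1\big(G_0^{-1}(P(Y\le y,D=0\mid T=0))\big).$$
Monotonicity gives $Y(0)=Y(0,0)$ on $\{D(1)=0\}$, so the ITTNA is identified. The ITTTA follows from $E[Y(1)-Y(0)]=p\,\mathrm{ITTTA}+(1-p)\,\mathrm{ITTNA}$. ∎

## 7 Conclusions

Under reversible latent dynamics and a single decision date, variation in interview dates can replace rank similarity. The Müntz condition determines which dates suffice, and the ratio of the survey window to the horizon determines the attainable exponent. Starting the survey earlier raises that exponent, while interviewing the same people more often does not.

The rates are slow at long horizons. Precise long-run effects on takers therefore require an early baseline or further assumptions. I have not treated clustered sampling or gradual take-up, and a logarithmic gap remains for complete baseline panels.

# Supplementary Appendix

## A Lemmas for the upper and lower bounds

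Rescale time so that $L=1$. Let $\mathbb H=\{z:\operatorname{Re}z>0\}$ and $\Sigma=\{\zeta:|\operatorname{Im}\zeta|<\pi/2\}$. Since $\operatorname{Re}\cosh(u+iv)=\cosh u\cos v$, the map $\zeta\mapsto1/\cosh\zeta$ sends $\Sigma$ onto $\mathbb H$ and identifies only $\zeta$ with $-\zeta$. It sends the real line onto $(0,1]$ and, for $t>1$, the point $i\beta$ to $t$. In this appendix, $C$ denotes absolute constants.

### A.1 The extrapolation weights

**Lemma A.1.** *For $t>1$ and any $\kappa>0$, define $s_j,a_j$ by (6) for all $j\ge0$. Then, for every $J\ge1$,*
$$\sum_{j\ge0}|a_j|\le e^{\kappa\beta},\qquad\sum_{j>J}|a_j|\le\frac{e^{\kappa\beta}}{\pi(e^{2\pi J/\kappa}-1)},$$
$$\sup_{\lambda\ge0}\Big|e^{-\lambda t}-\sum_{j\ge0}a_je^{-\lambda s_j}\Big|\le\frac{Ce^{-\kappa(\pi/2-\beta)}}{\sqrt{1+\kappa/t}}.$$

*Proof. Step 1: Size of the weights.* For $0<\gamma<\pi/2$, let
$$K_\gamma(\zeta)=\frac{\sin\gamma\cos\gamma}{\sinh^2\zeta+\sin^2\gamma}.$$
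On the real line, $K_\gamma(u)$ decreases in $|u|$ and is at most $\sin\gamma/(u^2+\sin^2\gamma)$. Hence $\int K_\gamma\le\pi$.

With $x_j=\pi j/\kappa$, we have $K_\beta(x_j)=s_j^2\tan\beta/(t^2-s_j^2)$. Comparing the sum with an integral gives
$$\sum_{j\ge0}|a_j|\le\sinh(\kappa\beta)\Big(\frac{\cot\beta}{\kappa}+1\Big)\le\cosh\kappa\beta+\sinh\kappa\beta=e^{\kappa\beta}.$$
The tail bound follows in the same way from
$$\int_x^\infty K_\beta\le\int_x^\infty\frac{du}{2\sinh^2u}=\frac1{e^{2x}-1}.$$

*Step 2: An integral for the error.* Consider the odd function
$$I(\zeta)=\frac{K_\beta(\zeta)\exp(-\lambda/\cosh\zeta)}{\sin\kappa\zeta}.$$
The exponential has modulus at most one on $\Sigma$. The residue at each of $\pm i\beta$ is $-e^{-\lambda t}/(2\sinh\kappa\beta)$. The residue at $x_j$, $j\in\mathbb Z$, is $(-1)^jK_\beta(x_j)e^{-\lambda s_{|j|}}/\kappa$. There are no other poles in $\Sigma$.

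Integrate around the rectangle with sides $\operatorname{Re}\zeta=\pm(N+\tfrac12)\pi/\kappa$ and $\operatorname{Im}\zeta=\pm v$, where $\beta<v<\pi/2$. On the vertical sides, $|\sin\kappa\zeta|\ge1$ and $K_\beta\to0$ as $N\to\infty$. By oddness, the horizontal sides contribute equally. Thus
$$\Big|e^{-\lambda t}-\sum_{j\ge0}a_je^{-\lambda s_j}\Big|=\frac{\sinh\kappa\beta}{\pi}\Big|\int_{\mathbb R}I(u+iv)\,du\Big|.$$

Let $v\uparrow\pi/2$ by dominated convergence, and put $\delta=\pi/2-\beta$, so that $\sin\delta=1/t$. On the limiting line, $K_\beta(\zeta)=-K_\delta(u)$, the exponential equals $e^{i\lambda/\sinh u}$, and
$$\frac1{\sin\kappa\zeta}=-2i\sum_{q=1,3,5,\dots}e^{-q\kappa\pi/2}e^{iq\kappa u}.$$
The absolute values of these coefficients sum to $1/\sinh(\kappa\pi/2)$, and $\sinh(\kappa\beta)/\sinh(\kappa\pi/2)\le e^{-\kappa\delta}$. It therefore suffices to prove, for all $\omega>0$ and $\lambda\ge0$,
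$$\Big|\int_{\mathbb R}K_\delta(u)e^{i\varphi(u)}du\Big|\le C\min\{1,\sqrt{t/\omega}\},\qquad\varphi(u)=\omega u+\frac\lambda{\sinh u}.\tag{7}$$

*Step 3: The oscillatory bound.* The constant bound follows from $\int K_\delta\le\pi$. For the other bound, symmetry lets us restrict to $u>0$.

There $\varphi'=\omega-\lambda b$, where $b=\cosh u/\sinh^2u$ satisfies
$$-\frac{b'}{b}=\frac{\cosh^2u+1}{\sinh u\cosh u}\ge\frac1u.$$
Split $(0,r)$ into two intervals. Where $\lambda b\ge\omega/2$, we have $\varphi''\ge\omega/(2r)$. On the remainder, $\varphi'$ is monotone and at least $\omega/2$.

Van der Corput's lemma (Stein, 1993, Chapter VIII, Proposition 2) bounds $|\int e^{i\varphi}|$ over an interval by $CA^{-1/2}$ if $|\varphi''|\ge A$. It gives $C/A$ if $\varphi'$ is monotone and $|\varphi'|\ge A$. Hence
$$\Big|\int_0^re^{i\varphi}\Big|\le\min\{r,\ C\sqrt{r/\omega}+C/\omega\}\le C'\sqrt{r/\omega}.$$
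Since $K_\delta$ decreases exponentially to zero, two integrations by parts give
$$\Big|\int_0^\infty K_\delta e^{i\varphi}\Big|\le\frac C{\sqrt\omega}\int_0^\infty\frac{K_\delta(r)}{\sqrt r}\,dr\le\frac C{\sqrt\omega}\int_0^\infty\frac{t^{-1}\,dr}{\sqrt r\,(r^2+t^{-2})}\le C'\sqrt{t/\omega}.$$
This proves (7). ∎

### A.2 Selection that is hard to detect

**Lemma A.2 (Carlson's inequality).** *Let $h$ be holomorphic on $\mathbb H$ and real on $(0,\infty)$. Suppose that $|h(z)|\le Ab/|z+b|$ and $|h'(z)|\le AK/|z+b|$ for positive $A,b,K$. Then $h(z)=\int_0^\infty e^{-\lambda z}v(\lambda)\,d\lambda$ for a real $v$ with $\|v\|_1\le A\sqrt{\pi K/2}$.*

*Proof.* The squared integrals of $h$ along vertical lines are bounded. The Paley–Wiener theorem (Duren, 1970, Chapter 11) therefore gives the representation with a real $v\in L^2$. Plancherel's identity for $h$ and $h'$ yields $\int v^2\le A^2b/2$ and $\int\lambda^2v^2\le A^2K^2/(2b)$. Cauchy–Schwarz with the weight $1+b^2\lambda^2/K^2$ gives $\|v\|_1^2\le A^2b\cdot\pi K/(2b)$. ∎

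**Lemma A.3.** *Let $t>1$, $0<\kappa\le\pi^{-1}\log n$, and $\varepsilon=\frac16\ell_n^{-1/2}e^{-\kappa\pi/2}$. There is a signed measure $\nu$ with $\|\nu\|\le1/2$ whose Laplace transform $h$ satisfies $h(0)=0$ and*
$$\sup_{(0,1]}|h|\le\frac\varepsilon t,\qquad\sup_{(0,1]}|h'|\le\frac{(5+\kappa)\varepsilon}t,\qquad h(t)\ge\frac{t-1}{16t}\,\varepsilon e^{\kappa\beta}.$$

*Proof.* Define $\Gamma$ on $\mathbb H$ by $\Gamma(1/\cosh\zeta)=\cos\kappa\zeta$. Evenness makes $\Gamma$ well defined, and boundedness removes the possible singularity at $1$.

For $z=1/\cosh\zeta$, we have $dz/d\zeta=-z\tanh\zeta$ and $|\tanh\zeta|=|1-z^2|^{1/2}\ge|z-1|$. Consequently,
$$|\Gamma(z)|\le e^{\kappa\pi/2},\qquad|z(z-1)\Gamma'(z)|\le\kappa e^{\kappa\pi/2}.$$
On $(0,1]$, both bounds hold without the exponential.

Set $h=\varepsilon M\Gamma$, where $M(z)=tz(z-1)/(z+t)^3$. On $\mathbb H$, each of $|z|$, $|z-1|$, and $t$ is at most $|z+t|$. Thus $|M|\le t/|z+t|$ and $|M'|\le5/|z+t|$.

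Lemma A.2 now applies with $b=t$, $A=\frac16\ell_n^{-1/2}$, and $K=5+\kappa/t$. Since $1/t=\sin\pi\alpha\le\pi\alpha$,
$$5+\kappa/t\le5\ell_n.\tag{8}$$
Hence $\|\nu\|\le\frac16\sqrt{5\pi/2}<1/2$.

The remaining claims follow from $M(0)=0$, from $|M|\le1/t$ on $(0,1]$, and from $M(t)\Gamma(t)=\frac{t-1}{8t}\cosh\kappa\beta$. ∎

**Lemma A.4.** *Let $\nu$ be a signed measure on $[0,\infty)$ with $\|\nu\|\le1/2$ and Laplace transform $h$, and let $\Lambda>0$. There are $P_+,P_-\in\mathcal P$ with the same quantile functions and the same law of $(U_r)_{r\in\mathbb R}$ such that:*

*(a) $|\tau(P_+)-\tau(P_-)|\ge|h(t)|/2$.*

*(b) If $h=0$ on $\mathcal S$, the observed laws coincide, even with interviews at all lags in $\mathcal S$.*

*(c) For an assigned unit interviewed at lag $s$, the Kullback–Leibler divergence is at most $2h(s)^2$.*

*(d) If $h$ is Lipschitz on $[0,1]$ with $h(0)=0$, the divergence for an assigned unit observed at all lags in $(0,1]$ is at most $(2/\Lambda)\int_0^1(h'+\Lambda h)^2$.*

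*Proof.* Let $\mu=|\nu|+(1-\|\nu\|)\delta_\Lambda$, a probability measure. Take a centered Gaussian family $\xi_r(\psi)$, indexed by $r\in\mathbb R$ and $\psi\in L^2(\mu)$, with
$$E[\xi_r(\psi)\xi_{r'}(\psi')]=\int\psi\psi'e^{-\lambda|r-r'|}\,d\mu.$$
Let $X_r$ list the values of $\xi_r$ on an orthonormal basis. Each $\xi_r(\psi)$ is almost surely a fixed Borel function of $X_r$.

The covariance shows that $X$ is stationary and reversible. For $u>0$, the variable $\xi_{r+u}(\psi)-\xi_r(e^{-\lambda u}\psi)$ is uncorrelated with every $\xi_{r'}(\psi')$ for $r'\le r$. Hence $X$ is Markov.

Put $Z_r=\xi_r(1)$ and $V=\xi_0(d\nu/d\mu)$. Then $\operatorname{Var}Z_r=1$, $\operatorname{Var}V\le1/2$, and $E[VZ_r]=h(|r|)$. With $\Phi$ the standard normal distribution function and $W$ an independent standard normal variable, define $P_\pm$ by
$$U_r=\Phi(Z_r),\quad Y_b(s)=U_{-s},\quad Y(0)=1\{Z_t>0\},\quad D(1)=1\{\pm V+W>0\}.$$
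Let $Y(1,0)=Y(1,1)$ be an independent fair coin. Both structures belong to $\mathcal P$, with $g(X_0)=\Phi(\pm V)$ and $p=1/2$.

The Gaussian orthant formula gives
$$E_\pm[Y(0)\mid D(1)=1]=\frac12\pm\frac1\pi\arcsin\frac{h(t)}{\sqrt{1+\operatorname{Var}V}},$$
with the opposite sign for nontakers. This proves (a), since $2/(\pi\sqrt{3/2})>1/2$. In case (b), $V$ is independent of all the baseline responses, which proves the claim.

For a finite set of lags, let $\bar V=\sum_jc_jZ_{-s_j}$ be the conditional mean of $V$ given the responses. Conditionally, $\pm V+W$ is normal with mean $\pm\bar V$ and a common variance of at least one. By data processing, the divergence is at most $2E\bar V^2$. For one lag, $E\bar V^2=h(s)^2$, which proves (c).

For (d), let $O$ be the stationary solution of $dO_s=-\Lambda O_s\,ds+\sqrt{2\Lambda}\,dB_s$ for a Brownian motion $B$. Put
$$N=(2\Lambda)^{-1/2}\int_0^1(h'+\Lambda h)\,dB.$$
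Then $E[O_sN]=\int_0^se^{-\Lambda(s-u)}(h'+\Lambda h)(u)\,du=h(s)$ for $s\le1$. Because $\mu\ge\delta_\Lambda/2$, we also have $\operatorname{Var}(\sum_jc_jO_{s_j})\le2E\bar V^2$. Therefore
$$E\bar V^2=\sum_jc_jh(s_j)=E\Big[N\sum_jc_jO_{s_j}\Big]\le\big(2\,E\bar V^2\,EN^2\big)^{1/2}.$$
The divergence is thus at most $4EN^2$ for every finite set of lags. The divergence for the whole path is the supremum over these sets, which proves (d). ∎

## B Proofs for the statements in the main text

**Proof of Lemma 3.1.** Assumption 3.4 gives $E[D(1)F(X_r)]=E[g(X_0)F(X_r)]$, which is even in $r$ by reversibility.

On $L^2$ of the stationary law, define $P_sF(X_0)=E[F(X_s)\mid X_0]$. These operators form a semigroup of self-adjoint contractions. They are nonnegative because $P_s=P_{s/2}^2$. Uniqueness of nonnegative roots gives $P_s=P_1^s$ for rational $s>0$.

For every $F\in L^2$, the function $\langle F,P_sF\rangle=\|P_{s/2}F\|^2$ is nonincreasing in $s$, and $\langle F,P_1^sF\rangle$ is continuous on $(0,\infty)$. Hence $P_s=P_1^s$ for all $s>0$.

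The spectral theorem writes $\langle g,P_1^sF\rangle$ as the integral of $x^s$ over $(0,1]$ against a signed measure of norm at most $\|g\|_2\|F\|_2\le1$. Substitute $x=e^{-\lambda}$. The same argument applies to $1-g$. ∎

**Proof of Theorem 3.2.** (a) Observationally equivalent structures share $Q_0$ and the values of $h_{Q_0}$ on $\mathcal S$. By (2), their values of $\theta$ differ by at most $2\mathcal E$. Equation (1) gives the upper bound.

The Hahn–Banach and Riesz theorems in $C_0[0,\infty)$ give
$$\mathcal E(\mathcal S,t)=\max\{h(t):\ h\text{ is the Laplace transform of }\nu,\ \|\nu\|\le1,\ h|_{\mathcal S}=0\}.\tag{9}$$
Apply Lemma A.4(a) and (b) to half of a maximizer to obtain the lower bound.

(b) By (a), it suffices to show that $\mathcal E=0$ exactly when (3) holds. The case $t\in\mathcal S$ is immediate.

Each $h$ in (9) is bounded and holomorphic on $\mathbb H$. The zeros $z_j$ of a nonzero such function satisfy Blaschke's condition $\sum_j\operatorname{Re}z_j/(1+|z_j|^2)<\infty$ (Duren, 1970, Chapter 11). Divergence of the sum in (3) therefore forces $\mathcal E=0$.

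Conversely, suppose that (3) fails. Then
$$\Pi(z)=\prod_{s\in\mathcal S,\ s\le1}\frac{z-s}{z+s}\prod_{s\in\mathcal S,\ s>1}\frac{s-z}{s+z}$$
converges locally uniformly on $\mathbb H$ and vanishes exactly on $\mathcal S$. It satisfies $|\Pi|\le1$ and
$$|\Pi'(z)|\le\sum_{s\in\mathcal S}\frac{2s}{|z|^2+s^2}\le(1+|z|^{-2})\sum_{s\in\mathcal S}\frac{2s}{1+s^2}.$$
Lemma A.2 with $b=1$ shows that $z^2\Pi(z)/(z+1)^3$ is the Laplace transform of a finite signed measure. This transform vanishes on $\mathcal S$ but not at $t$. Hence $\mathcal E>0$ by (9).

(c) Apply (2) to $f=1_{[0,v]}$ along weights with $B(a)\to0$. This identifies $H_1(v)$ and $H_0(v)=v-H_1(v)$. The formula follows because $\{Y(0)\le y\}=\{U_t\le F_{Y(0)}(y)\}$ almost surely. ∎

**Proof of Proposition 4.1.** Consider one group at lag $s$. Given a unit's take-up and its population rank $u$, the variable $R_i-1$ is binomial with parameters $m-1$ and $u$. Put $U'=(R_i-1+V)/m$ for an independent uniform $V$, and let $\tilde f(u)=E[f(U')\mid u]$.

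The group's sum in (5) has expectation $h_{\tilde f}(s)$, and $\tilde f$ does not depend on $s$. By (2),
$$|E\hat h(f)-h_f(t)|\le B(a)+\|\tilde f-f\|_1.$$

Next, $E[(U'-u)^2\mid u]\le\{(m-1)/4+1/3\}/m^2\le1/(3m)$. If $f$ is a unit step at $v$, Chebyshev's inequality gives
$$\|\tilde f-f\|_1\le\int_{\mathbb R}\min\Big\{1,\frac1{3m(u-v)^2}\Big\}du=\frac4{\sqrt{3m}}\le\frac3{\sqrt m}.$$
A monotone $f$ with values in $[0,1]$ is almost everywhere a constant plus a mixture of steps of total mass at most one. It therefore obeys the same bound.

Finally, replacing one unit changes its own term by at most $1/m$. Every other rank moves by at most one, and all move in the same direction. By monotonicity of $f$, those terms change by at most $1/m$ in total. The bounded-differences form of the Efron–Stein inequality bounds the variance of the group's sum by $\frac14m(2/m)^2=1/m$. Independence across groups completes the proof. ∎

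**Proof of Theorem 4.2.** Set $L=1$, and let constants depend on $c$ and $\eta$. Since $\ell_n\le\sqrt n$, the value of $\kappa$ in Section 4.1 satisfies
$$\frac{\log n}{2\pi}\le\kappa\le\frac{\log n}\pi,\qquad\rho_n=n^{-1/2}e^{\kappa\beta}.$$

*Step 1: Upper bound.* Because $\rho_n\ge n^{-1/2}$, the zero estimator handles bounded $n$. Thus take $n\ge2k\ge4$.

We have $1/t=\sin\pi\alpha\ge2\alpha$, so $1+\kappa/t\ge\ell_n/\pi$. Also, $e^{-\kappa\pi/2}=(\ell_n/n)^{1/2}$ and $e^{2\pi J/\kappa}\ge\sqrt n$. Lemma A.1 therefore gives $B(a)\le C\rho_n$ for the truncated weights, and
$$\sum_j\frac{a_j^2}{mN_j}\le\frac{\|a\|_1^2}{mk}\le\frac{4e^{2\kappa\beta}}n=4\rho_n^2.$$
Moreover, $m^{-1/2}\le Cn^{-1/2}\log n\le C'\rho_n$, because $\beta$ is bounded away from zero.

Apply Proposition 4.1 to $\hat Q_0$, conditionally on the control arm. The remaining error satisfies
$$E|h_{\hat Q_0}(t)-\theta|\le E\|\hat Q_0-Q_0\|_1=\int_0^1E|\hat F_{Y(0)}(y)-F_{Y(0)}(y)|\,dy\le n^{-1/2}.$$
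Hence $E|\hat\theta-\theta|\le C\rho_n$. The other sample means in (1) have errors $O(n^{-1/2})$, and the denominators are at least $c$. This proves $R_n^{\rm all}\le R_n^{\rm one}\le C\rho_n$.

*Step 2: Lower bounds.* Suppose that two sample laws have divergence at most $9/8$. Pinsker's inequality bounds their total variation distance by $3/4$. Every estimator then satisfies
$$\max_\pm E_\pm|\hat\tau-\tau(P_\pm)|\ge\tfrac18|\tau(P_+)-\tau(P_-)|.\tag{10}$$
Apply Lemma A.4 to the measure from Lemma A.3. Control units contribute no divergence.

For one interview, take $\kappa=\pi^{-1}\log(n/\ell_n)$, so that $\varepsilon=1/(6\sqrt n)$. Under every design, the divergence is at most $2n\varepsilon^2=1/18$. Furthermore, $h(t)\ge\frac{t-1}{96t}\rho_n$. Lemma A.4(a) and (10) give the bound for $R_n^{\rm one}$.

For complete panels, take $\kappa=\pi^{-1}\log n$ and $\Lambda=5+\kappa$, so that $\varepsilon^2=1/(36n\ell_n)$. By Lemma A.4(d) and (8), the divergence is at most
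$$8n\Lambda\varepsilon^2/t^2\le40n\ell_n\varepsilon^2=10/9.$$
Now $h(t)\ge\frac{t-1}{96t}n^{-\alpha}\ell_n^{-1/2}$, and (10) completes the proof. ∎

**Proof of Theorem 4.4.** *Step 1: Upper bound.* As before, assume $n\ge2k$. Estimate $H_0(v)$ by (5) with the design (6), using $1-D_i$ and $f=1_{[0,v]}$. Let $\hat q(y)$ be the sample analogue of $q(y)=P(Y\le y,D=0\mid T=1)$. By Proposition 4.1 and the preceding proof, the variable
$$e(v,y)=|\hat H_0(v)-H_0(v)|+|\hat q(y)-q(y)|$$
has second moment at most $C\rho_n^2$.

Define $\hat F(y)=\int_0^11\{\hat H_0(v)\le\hat q(y)\}\,dv$, and write $v^*=F_{Y(1,0)}(y)$. The integrand can differ from $1\{v\le v^*\}$ only if $e(v,y)\ge c|v-v^*|$. Therefore
$$E|\hat F(y)-v^*|\le\int_{\mathbb R}\min\Big\{1,\frac{C\rho_n^2}{c^2(v-v^*)^2}\Big\}dv\le C'\rho_n.$$
Substitute $\int_0^1(1-\hat F)$ for $E[Y(1,0)]$ in (4), together with the sample mean of $Y$ and the truncated take-up rate. This estimator uses only the assigned arm.

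*Step 2: Lower bound.* Take $\nu$ and $h$ from Lemma A.3 with $\kappa=\pi^{-1}\log(n/\ell_n)$, and put $\tilde h=h/2$. Draw a permanent type $\lambda$ from $\mu=|\nu|+(1-\|\nu\|)\delta_1$, and let $\sigma=d\nu/d\mu\in[-1,1]$.

Given $\lambda$, let $W_r\in\{-1,1\}$ be a symmetric stationary chain that changes sign at rate $\lambda/2$. Given the chain, draw $U_r$ independently across dates with density $1+W_r\psi(u)$, where $\psi(u)=2u-1$. Then $X_r=(\lambda,W_r,U_r)$ satisfies Assumption 3.2, and $U_r$ is uniform.

Since $0<\tilde h(t)\le1/4$, the equation $x=(\frac14-x^2)\tilde h(t)$ has a solution in $[\tilde h(t)/5,\,1/16]$. Put $v_\pm=\frac12\mp x$ and $b=v_\pm(1-v_\pm)=\frac14-x^2$. Define $P_\pm$ by
$$g(X_0)=\tfrac12\pm\tfrac14\sigma(\lambda)W_0,\qquad Y(1,0)=1\{U_t>v_\pm\},$$
with $Y_b(s)=U_{-s}$ and $Y(1,1)=Y(0)=0$. Both structures satisfy the assumptions with $p=1/2$, and their control arms coincide.

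Given $\lambda$, odd products of the $W_r$ have mean zero, and $E[W_rW_{r'}\mid\lambda]=e^{-\lambda|r-r'|}$. Also, $P(U_t>v_\pm\mid W_t)=1-v_\pm+bW_t$. Put $\gamma_s=\int e^{-\lambda(s+t)}d\mu$. Using $x=b\tilde h(t)$, an assigned unit has the following densities at $U_{-s}=u$:
$$\begin{aligned}
D=1:&\quad\tfrac12\pm\tfrac12\psi(u)\tilde h(s),\\
D=0,\ Y=1:&\quad\tfrac14+\tfrac12\psi(u)\{b\gamma_s\mp(1-v_\pm)\tilde h(s)\},\\
D=0,\ Y=0:&\quad\tfrac14+\tfrac12\psi(u)\{-b\gamma_s\mp v_\pm\tilde h(s)\}.
\end{aligned}$$

As $|\tilde h(s)|\le1/(12\sqrt n)$, each density is at least $1/12$. The differences between the two structures are at most $|\tilde h(s)|$, $|\tilde h(s)|/2$, and $|\tilde h(s)|/2$, respectively. The chi-squared divergence per unit is thus at most $18\tilde h(s)^2\le1/(8n)$. The sample Kullback–Leibler divergence is at most $1/8$.

Under both structures, $E[Y\mid T=1]=1/4$, whereas $E[Y(1,0)]=\frac12\pm x$. By (4), the ATTs differ by $4x\ge2h(t)/5$. Inequality (10), applied to the ATT, finishes the proof. ∎

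**Proof of Corollary 5.1.** By stationarity, a control unit with delay $s$ satisfies $E[D'Y]=E[D(1)F(X_{-s})]$. Allocate $mN_j$ control units to each delay $s_j$ in (6). Estimate $\theta$ by the $a_j$-weighted sum of their sample means of $D'Y$. Lemma 3.1 bounds the bias by $B(a)$, and the variance is at most $\sum_ja_j^2/(mN_j)$. Step 1 of the proof of Theorem 4.2 gives the upper bound.

For the lower bound, use the one-interview pair from that proof, with the same take-up rule at date $t+s$. The assigned units' data $(D,Y)$ have the same law under both structures. By stationarity, $(Y,D')$ for a control unit has the law of $(1\{Z_{-s}>0\},D(1))$. Lemma A.4(c) bounds its divergence by $2h(s)^2$, and (10) applies. ∎

## C Additional discussions

### C.1 Reversibility cannot be dropped

For a two-sided Brownian motion $B$, let
$$Z_r=\sqrt2\int_{-\infty}^re^{-(r-u)}dB_u,\qquad V_r=\sqrt2\int_r^\infty e^{-(u-r)}dB_u.$$
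The process $X=(Z,V)$ is stationary. Its past is a function of $V_0$ and the increments before date $0$. Its future is a function of $Z_0$ and the increments after date $0$. These two sets of increments remain independent given $(Z_0,V_0)$, so $X$ is Markov.

Set $U_r=\Phi(Z_r)$, $Y(0)=1\{Z_t>0\}$, $Y(1)=0$, and $D(1)=1\{\pm V_0>0\}$. Take-up is independent of the entire baseline history, so both signs generate the same data. Yet $E[V_0Z_t]=2te^{-t}$, and the two ITTTAs differ by $(2/\pi)\arcsin(2te^{-t})$.

The rank process in this example is itself reversible. Reversibility of the full state therefore cannot be verified from untreated outcomes alone.

### C.2 The role of the hidden state

Suppose that the rank is the whole state, so $X_r=U_r$, and that $Q_0$ is strictly increasing. With a single lag $s<t$, the assigned arm reveals $P_sg$ and the control panel reveals the operator $P_{s+t}$. The proof of Lemma 3.1 gives
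$$P_tg=(P_{s+t})^{(t-s)/(t+s)}P_sg,$$
so one date identifies $\theta=\langle Q_0,P_tg\rangle$. Replacing the power by zero gives the rank similarity formula. Replacing it by one gives the principal score formula (Ding and Lu, 2017). The need for many dates in Theorem 3.2 thus comes from the hidden part of the state.
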